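# Population Replica Exchange Matches Ideally Weighted Simulated Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempering methods sample a difficult distribution by moving states through a family of $n$ related distributions. Simulated tempering needs the normalizing constants of the whole family. Replica exchange needs none of them, but a state can only change level when other states make room for it. This paper studies replica exchange with $M$ replicas per level. Let $\gamma$ be the spectral gap of simulated tempering run with the exact constants. We prove that $M=O(n^8\varepsilon^{-7}\gamma^{-1})$ replicas give a gap of at least $(1-\varepsilon)\gamma$, for arbitrary distributions and reversible kernels. Pairwise swaps suffice when the levels form a tree, and infinite swapping suffices in general. We also prove that the exponent of $1/\gamma$ is optimal for infinite swapping, and that pairwise swaps can fail for every $M$ on any graph with a cycle.

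## 1. Introduction

Markov chain Monte Carlo is the standard tool for inference in Bayesian and energy-based models. Local chains are slow when the target has well-separated modes. A common remedy is to embed the target in a family of distributions, called levels, some of which are easier to explore. The levels may form a ladder of temperatures, or a more general network of temperatures, models and constraints (Sugita et al., 2000).

Simulated tempering (Marinari & Parisi, 1992) moves one state through this family. To visit the levels evenly it needs their normalizing constants, which can be as hard to compute as the original problem. Replica exchange, or parallel tempering (Geyer, 1991), keeps a state at every level and swaps states between levels. The constants cancel in each swap, but the states can now obstruct one another.

It is natural to ask how much speed this costs. Zheng (2003) proved that rapid mixing of replica exchange implies rapid mixing of simulated tempering, provided that adjacent levels overlap. Bhatnagar & Randall (2015) record the converse as unknown. Even for ladders with a good decomposition into modes, the general bounds for replica exchange lose a factor that is exponential in the number of modes (Woodard et al., 2009) or quasi-polynomial (Lee & Shen, 2023).

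We settle the converse question when the number $M$ of replicas per level is a parameter of the method. The paper has three contributions. 1) We prove that a population of size $\mathrm{poly}(n/\varepsilon)/\gamma$ attains a $1-\varepsilon$ fraction of the ideal gap $\gamma$. We assume no Gibbs form, no bound on density ratios and no decomposition into modes. 2) We show that the linear dependence on $1/\gamma$ is necessary for general families, and that below it the slowdown can be exponential in $n$. 3) We show that trees are exactly the networks on which pairwise swaps are always enough. We make no claim about the special case of a ladder with $M=1$.

As an illustration, on the multimodal ladders of Woodard et al. (2009), a polynomial population with ordinary swaps has a polynomial gap that does not depend on the number of modes.

## 2. Preliminaries

**Problem formulation.** Let $V=\{1,\dots,n\}$, $n\ge2$, index probability measures $\pi_v$ on a standard Borel space $\mathcal X$. Their densities are $q_v/Z_v$, where $q_v$ can be evaluated and $Z_v$ is unknown. Level $v$ has a $\pi_v$-reversible Markov kernel $K_v$, with Dirichlet form
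$$\mathcal E_v(g)=\tfrac12\iint (g(x)-g(x'))^2\,\pi_v(dx)K_v(x,dx').$$
We write $\mu(g)$ for $\int g\,d\mu$. All chains run in continuous time.

**Ideal simulated tempering.** The state is a pair $(v,x)$. At rate one, $x$ is updated by $K_v$. At rate one, the level is redrawn from a stochastic matrix $\ell(x)$ that satisfies
$$m_{uv}(dx):=\pi_u(dx)\ell_{uv}(x)=\pi_v(dx)\ell_{vu}(x).$$
This covers Metropolis updates along a graph and the Gibbs update $\ell_{uv}(x)=\pi_v(x)/\sum_w\pi_w(x)$. Both use the constants $Z_v$. The *level graph* $G$ has an edge $uv$ whenever $u\neq v$ and $m_{uv}\ne0$.

The stationary law is uniform over the levels. The spectral gap $\gamma$ is the largest constant such that, for all $g_v\in L^2(\pi_v)$,
$$\gamma\sum_v\pi_v\big((g_v-\bar g)^2\big)\le \mathcal D(g):=\sum_v\mathcal E_v(g_v)+\sum_{u<v}m_{uv}\big((g_u-g_v)^2\big),\tag{1}$$
where $\bar g=\frac1n\sum_v\pi_v(g_v)$. Testing (1) on the indicator of one level gives $\gamma\le2$.

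## 3. Population Replica Exchange

The method keeps $M$ replicas at each level, $N=nM$ in total. Its stationary law is $\nu=\bigotimes_v\pi_v^{\otimes M}$. Algorithm 1 describes the moves.

> **Algorithm 1** Population replica exchange
>
> **Require:** densities $q_v$, kernels $K_v$, graph $G$, and states $x_{v,i}$ for $v\in V$, $i\le M$
>
> 1. Each replica $(v,i)$, at rate one, redraws its state from $K_v(x_{v,i},\cdot)$.
> 2. Each pair $k=(u,i)$, $l=(v,j)$ with $uv\in G$, at rate one, exchanges states with probability
> $$\alpha_{kl}=\min\Big\{1,\frac{q_u(x_l)q_v(x_k)}{q_u(x_k)q_v(x_l)}\Big\}.$$

Replicas at the same level are indistinguishable, so observables $F$ are symmetric within each level. Let $\Gamma_k(F)$ be the form $\mathcal E_v$ applied to $F$ as a function of replica $k=(v,i)$ alone, and let $\sigma_{kl}$ exchange two states. The two moves have Dirichlet forms
$$\mathcal E_{\rm loc}(F)=\sum_k\mathbb E\,\Gamma_k(F),\qquad \mathcal E_{\rm sw}(F)=\tfrac12\sum_{\{k,l\}}\mathbb E\big[\alpha_{kl}(F-F\circ\sigma_{kl})^2\big].$$
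Expectations are under $\nu$, and the second sum runs over the pairs in line 2. Put $\mathcal E=\mathcal E_{\rm loc}+\mathcal E_{\rm sw}$. The gap of Algorithm 1 is $\mathrm{Gap}_{\rm sw}(M)=\inf_F\mathcal E(F)/\mathrm{Var}(F)$.

**Exchanging along cycles.** Infinite swapping (Dupuis et al., 2012) replaces line 2 by a full reassignment. Before each local update, the $N$ current states are permuted among the $N$ slots, with probability proportional to the product of the resulting densities. The constants $Z_v$ cancel again. This is a Markov chain on unordered collections of states, and its gap is
$$\mathrm{Gap}_\infty(M)=\inf\big\{\mathcal E_{\rm loc}(F)/\mathrm{Var}(F):F\text{ symmetric in all }N\text{ states}\big\}.$$
Exchanges do not change such an $F$. Hence $\mathrm{Gap}_\infty(M)$ is an upper bound on the gap of every exchange scheme with these local moves, including Algorithm 1.

A reassignment is a weighted perfect matching in a bipartite graph. It can be sampled to total variation error $\delta$ in time polynomial in $N$, the bit length of the weights and $\log(1/\delta)$ (Jerrum et al., 2004).

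## 4. Theoretical guarantees

Our upper bound uses two assumptions.

1. (Reversibility) The kernels $K_v$ and the level update $\ell$ satisfy the detailed balance conditions of Section 2.
2. (Ideal mixing) Inequality (1) holds with $\gamma>0$.

Nothing is assumed about simulated tempering with incorrect constants.

**Theorem 1.** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and*
$$M\ge \frac{n^8}{\gamma}\Big(\frac{64}{\varepsilon}\Big)^7 .$$
*Then* (a) $\mathrm{Gap}_\infty(M)\ge(1-\varepsilon)\gamma$, *and* (b) *if $G$ is a tree,* $\mathrm{Gap}_{\rm sw}(M)\ge(1-\varepsilon)\gamma$.

All proofs are in Appendix A. We have not optimized the dependence on $n$ and $\varepsilon$. The factor $1-\varepsilon$ cannot be replaced by a constant above one. If all levels share one kernel with gap at most one and $\ell$ is the Gibbs update, then $\gamma$ is the gap of that kernel, and additive test functions give $\mathrm{Gap}_\infty(M)\le\gamma$.

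One unit of time costs $N$ local updates, but every replica supplies samples. The average of $f$ over time and over level $v$ has asymptotic variance at most $2n\,\mathrm{Var}_{\pi_v}(f)/((1-\varepsilon)\gamma)$ per local update. The corresponding spectral bound for ideal simulated tempering is $2n\,\mathrm{Var}_{\pi_v}(f)/\gamma$. Exchanges cost a further $n$ density evaluations and polynomially many arithmetic operations per local update.

The next result shows that a large population can be necessary.

**Theorem 2.** *For every $n\ge3$ and $\tau\in(0,1/4]$ there is an instance on $n+1$ points with $\tau/6\le\gamma\le4\tau$ such that*
$$\mathrm{Gap}_\infty(M)\le4n(2M\tau)^n\qquad\text{for all }M\le1/(2\tau).$$

In particular, $M\le1/(24\gamma)$ gives a gap of at most $4n2^{-n}$, even when $\gamma$ is only polynomially small. Moreover, reaching a gap of $\gamma/2$ requires $M\ge\gamma^{-1+1/n}/36$. So Theorem 1(a) cannot hold with a population of the form $f(n,\varepsilon)\gamma^{-a}$ for any $a<1$.

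The tree condition in Theorem 1(b) is also necessary.

**Theorem 3.** *For every connected graph $G$ on $V$ that contains a cycle, there is an instance with level graph $G$ and $\gamma\ge1/(12n^3)$ such that $\mathrm{Gap}_{\rm sw}(M)=0$ for every $M$.*

## 5. Related Work

Madras & Zheng (2003) and Bhatnagar & Randall (2015) prove rapid mixing of replica exchange for particular mean-field models. Dong & Tong (2022) treat mixtures, Son (2026) treats low-temperature Gibbs measures, and Rudzis (2026) derives bounds from the partition function. These results use the structure of the target, whereas Theorem 1 takes only the ideal gap as input.

The closest works are Zheng (2003), who proves the opposite comparison, and the general bounds of Woodard et al. (2009) and Lee & Shen (2023). The latter two concern ladders with $M=1$. Their losses arise because moving one state along the ladder displaces many others. In our proof, each displaced state is drawn from the overlap of two levels, and a large population makes this nearly free. The main work is to show that no slowly decaying mode can concentrate on configurations that lack such states.

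Adaptive methods estimate the constants $Z_v$ (Wang & Landau, 2001; Ge et al., 2018). The chains studied here estimate nothing and preserve $\nu$ exactly for every $M$.

Our proof borrows several ideas. The spanning-tree weights and the edge exchange in Lemma 5 come from the Markov chain tree theorem (see Anantharam & Tsoucas, 1989). Thiede et al. (2016) use the stationary vector of an overlap matrix to estimate normalizing constants, and a similar vector appears in our analysis. Combining a local Poincaré inequality with a cutoff is a standard technique; see Bakry et al. (2008) for a related argument. The conclusion resembles Aldous' spectral gap identity (Caputo et al., 2010), in which one particle also controls many, but we do not use that result.

## 6. Application to Multimodal Targets

Consider the ladder $1,\dots,n$ with $m_{v,v+1}=\frac12\min\{\pi_v,\pi_{v+1}\}$. Let $A_1,\dots,A_J$ partition $\mathcal X$ into sets of positive probability at every level. Suppose that, for some $\lambda,\phi,B\in(0,1]$:

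- $K_1$ has gap at least $\lambda$, as does each $K_v$ restricted to each $A_j$ by rejecting exits.
- $\int_{A_j}\min\{\pi_v,\pi_{v+1}\}\ge\phi\,\pi_{v+1}(A_j)$ for all $v<n$ and all $j$.
- $\pi_u(A_j)\ge B\,\pi_v(A_j)$ for all $u\le v$ and all $j$.

**Corollary 4.** *If $M\ge21\cdot128^7\,n^{10}/(\lambda\phi B)$, then $\mathrm{Gap}_{\rm sw}(M)\ge\lambda\phi B/(42n^2)$.*

These are essentially the conditions of Woodard et al. (2009). For $M=1$, their bound contains the factor $B^{J+3}/J^3$, and that of Lee & Shen (2023) contains $B^{O(\log n)}/J^3$. With a polynomial population, the bound is linear in $B$ and independent of $J$.

## 7. Conclusion

A polynomial population lets replica exchange recover the spectral gap of ideally weighted simulated tempering, without any normalizing constants. In general the population must grow almost linearly with the ideal relaxation time, and networks with cycles need more than pairwise swaps. We leave open the optimal dependence of the population on $n$ and $\varepsilon$.

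---

# Supplementary Material

## A. Proofs of Theoretical Guarantees

Section A.1 bounds certain sums over spanning trees. Section A.2 uses them to embed one tempering walker in the population, and shows that its effective level weights are nearly uniform wherever a slowly decaying mode has mass. Section A.3 proves the theorems and the corollary.

**Preliminary results.** We use the Efron–Stein inequality (Steele, 1986) in the following form. If $H$ is a square-integrable function of independent coordinates, and $H_k$ does not depend on coordinate $k$, then
$$\mathrm{Var}(H)\le\sum_k\mathbb E(H-H_k)^2.\tag{2}$$
For the proof of Theorem 1, set
$$\eta=\varepsilon/64,\qquad\kappa=n^4/\eta^4,\qquad\theta=n/\kappa=\eta^4/n^3.$$
Then $e^\theta\le1+2\theta$, $2\theta\le\eta/n$ and $M\ge n^8/(\eta^7\gamma)$.

**Marks.** Independently give each replica $(u,i)$ a *mark* in $V$, drawn from $\ell_{u\cdot}(x_{u,i})$. The marked replicas are independent. A replica at level $u$ has mark $w$ and state in $dx$ with probability $m_{uw}(dx)$. Marks exist only in the analysis, and $\mathbb E$ now averages over them too. For $u\ne w$, let $c_{uw}$ be the number of replicas at level $u$ with mark $w$.

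**Tree representation.** For a spanning tree $T$ of the complete graph on $S\subseteq V$ and a vertex $v\in S$, let $T_v$ be $T$ oriented towards $v$. Define
$$t_{S,v}(c)=\sum_T\prod_{(w,w')\in T_v}c_{ww'},\qquad t_v=t_{V,v},\qquad\Theta(c)=\sum_vt_v(c+\kappa),$$
where $\kappa$ is added to every entry and empty products equal one.

For nonempty $S$, let $R_S(c)$ be the total weight of the oriented spanning forests of $V$ whose set of roots is $S$. Here an edge $(w,w')$ has weight $\kappa$ if $w'\in S$, and weight $c_{ww'}+\kappa$ otherwise. In particular $R_V=1$. Finally, put
$$\psi_S=\frac{R_S}{\Theta},\qquad p_v=\frac{t_v}{\Theta}=\psi_Vt_v,\qquad d(c)=\Big(\sum_v\big(p_v(c)-\tfrac1n\big)^2\Big)^{1/2}.$$

### A.1 Bounds on the Tree Weights

**Lemma 5.** *Let $c$ be a matrix of nonnegative integers.*

(i) *We have $t_v(c+\kappa)=\sum_{S\ni v}R_S(c)t_{S,v}(c)$. Hence $\sum_S\sum_{v\in S}\psi_S(c)t_{S,v}(c)=1$.*

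(ii) *If $c'$ is obtained by lowering an entry $c_{uw}\ge1$ by one, then*
$$e^{-1/\kappa}\le\frac{\psi_S(c')}{\psi_S(c)}\le e^{1/\kappa},\qquad\|p(c')-p(c)\|_1\le\frac2{c_{uw}+\kappa}.$$

(iii) *We have $\sum_S\sum_{v\in S}\sum_{u\notin S}\psi_S(c)\,t_{S,v}(c)\,c_{vu}\le n^2\kappa$.*

*Proof.* (i) Expand $t_v(c+\kappa)$ by declaring each edge either *solid*, with weight $c_{ww'}$, or *dashed*, with weight $\kappa$. Let $S$ be the set of vertices whose path to $v$ is entirely solid. The edges inside $S$ form a solid spanning tree, the edges entering $S$ are dashed, and the other edges are unrestricted. Conversely, every such choice produces the set $S$. Grouping the terms by $S$ gives the identity.

(ii) Both $R_S$ and $\Theta$ are affine in $r=c_{uw}+\kappa$, with nonnegative coefficients. Lowering $r$ by one multiplies each of them by a factor in $[1-1/r,1]\subseteq[e^{-1/\kappa},1]$. This gives the first claim.

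Next, $t_v(c)-t_v(c')$ is the coefficient of $c_{uw}$ in $t_v(c)$, so it lies between $0$ and $t_v(c+\kappa)/r$. Therefore
$$p_v(c)-p_v(c')\le\frac{t_v(c+\kappa)}{r\,\Theta(c)},\qquad p_v(c')-p_v(c)\le p_v(c')\Big(1-\frac{\Theta(c')}{\Theta(c)}\Big)\le\frac{p_v(c')}r.$$
Each right-hand side is nonnegative and sums over $v$ to at most $1/r$.

(iii) Take a solid/dashed tree rooted at $v$, with set $S$ as in (i), and a vertex $u\notin S$. The path from $u$ to $v$ enters $S$ through a dashed edge $(w,w')$. Delete this edge and add the solid edge $(v,u)$. The result is a solid/dashed spanning tree rooted at $w$, and
$$c_{vu}\times(\text{old weight})=\kappa\times(\text{new weight}).$$
The new tree and the pair $(v,w')$ determine the old tree and $u$. The total is thus at most $n^2\kappa\,\Theta(c)$. Divide by $\Theta(c)$. ∎

Suppose that the count matrix $b$ is obtained from $c$ by deleting at most $n$ replicas. Part (ii) gives
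$$e^{-\theta}\le\frac{\psi_S(b)}{\psi_S(c)}\le e^\theta,\qquad\|p(b)-p(c)\|_1\le2\theta,\qquad|d(b)-d(c)|\le2\theta.\tag{3}$$

### A.2 Towards the Proof of Theorem 1

Throughout this section, $F$ is an observable with $\mathbb EF=0$ and $\mathbb EF^2=1$. It does not depend on the marks. We assume that either (a) $F$ is symmetric in all $N$ states, or (b) $G$ is a tree.

An *environment* $\omega=(S,T,z,y)$ consists of:

- a nonempty set $S\subseteq V$ and a spanning tree $T$ of the complete graph on $S$;
- a marked configuration $z$ with $M-1$ replicas at each level of $S$ and $M$ at every other level;
- a state $y_e$ for each edge $e\in T$.

Write $b$ for the count matrix of $z$, and $\nu_S$ for the product law of its marked replicas. Using counting measure on $(S,T)$, define the finite measure
$$\zeta(d\omega)=M^{|S|-1}\,\psi_S(b)\,\nu_S(dz)\prod_{e\in T}m_e(dy_e).$$
This definition does not refer to an orientation of $T$, because $m_{uv}=m_{vu}$.

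For $v\in S$ and $\xi\in\mathcal X$, fill the vacant slots of $z$ as follows. Place $\xi$ at level $v$, and for each $(w,w')\in T_v$ place $y_{ww'}$ at level $w$. Let $g_v(\xi)=g_v^\omega(\xi)$ be the value of $F$ on this configuration. For $v\notin S$, set $g_v=0$. We will apply (1) to $g^\omega$ and integrate against $\zeta$.

In a full marked configuration, a *selection* for $(T,v)$ is a choice $I=(I_w)_{w\in S}$ of one replica at each level of $S$, such that $I_w$ has mark $w'$ for every $(w,w')\in T_v$. It defines an environment $\omega^I$. The unselected replicas form $z$, with count matrix $b^I$, and $y_{ww'}$ is the state of $I_w$. For fixed $S$ and a fixed replica $k$ at level $v\in S$,
$$\#\{(T,I):I_v=k\}=t_{S,v}(c).\tag{4}$$

**Lemma 6.** *Let $\Phi(\omega,\xi)\ge0$ be symmetric in the replicas of $z$ within each level. Then*
$$\int_{S\ni v}\pi_v\big(\Phi(\omega,\cdot)\big)\,d\zeta=\frac1M\,\mathbb E\sum_{S\ni v}\sum_T\sum_I\psi_S(b^I)\,\Phi(\omega^I,x_{I_v}).$$
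*The same identity holds with $m_{vu}$ in place of $\pi_v$ if $I_v$ is required to have mark $u$.*

*Proof.* Fix $S$ and $T$, and let $I$ consist of the last replica at each level of $S$. On the event that $I$ is a selection, $(z,y,x_{I_v})$ has sub-probability law $\nu_S\otimes\bigotimes_em_e\otimes\pi_v$. Requiring mark $u$ at $I_v$ replaces the last factor by $m_{vu}$. By exchangeability, all $M^{|S|}$ choices of $I$ contribute the same expectation. Sum over $S$ and $T$. ∎

Together with (3), (4) and Lemma 5(i), this gives $\int\sum_v\pi_v(g_v^2)\,d\zeta\le e^\theta$. In particular, (1) applies to $g^\omega$ for almost every $\omega$.

**Lemma 7.** *The three parts of $\mathcal D(g)$ satisfy*
$$\int\sum_{v\in S}\mathcal E_v(g_v)\,d\zeta\le\frac{e^\theta}M\,\mathcal E_{\rm loc}(F),\tag{5}$$
$$\int\sum_{v\in S,\,u\notin S}m_{vu}(g_v^2)\,d\zeta\le\frac{e^\theta n^2\kappa}M,\tag{6}$$
$$\int\sum_{u,v\in S,\ u<v}m_{uv}\big((g_u-g_v)^2\big)\,d\zeta\le\frac{e^\theta}{nM}\,\mathcal E_{\rm sw}(F).\tag{7}$$

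*Proof.* In the environment $\omega^I$ we have $\mathcal E_v(g_v)=\Gamma_{I_v}(F)$. Apply Lemma 6, (3) and (4), and use $\sum_{S\ni v}\psi_S(c)t_{S,v}(c)\le1$. This proves (5).

In (6) there are $c_{vu}$ choices for $I_v$. The left side is therefore at most
$$\frac{e^\theta}M\,\mathbb E\Big[F^2\sum_S\sum_{v\in S,\,u\notin S}\psi_S(c)t_{S,v}(c)c_{vu}\Big],$$
and Lemma 5(iii) applies.

For (7), the configurations defining $g_u(\xi)$ and $g_v(\xi)$ contain the same states. In case (a) the left side is thus zero.

In case (b), $\zeta$ only charges subtrees $T$ of $G$, and only edges $uv\in G$ contribute. Since $G$ is a tree, any such edge with both ends in $S$ belongs to $T$. Then $T_u$ and $T_v$ differ only in the orientation of $uv$. The two configurations differ by the exchange of $\xi$ and $y_{uv}$.

Apply Lemma 6 with $m_{vu}$. Fix the selected replicas $k=I_v$ and $l=I_u$, whose marks are $u$ and $v$ respectively. The coefficient of $(F-F\circ\sigma_{kl})^2$ is at most
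$$\frac{e^\theta}M\sum_{S}\sum_{T\ni uv}\psi_S(c)\prod_{(w,w')\in T_v\setminus\{(u,v)\}}c_{ww'}\le\frac{e^\theta}M\cdot\frac{t_v(c+\kappa)}{(c_{uv}+\kappa)\Theta(c)}\le\frac{e^\theta}{\kappa M}.$$
The first inequality holds because the terms are distinct solid/dashed trees that contain $(u,v)$, with the weight of that edge omitted.

Given the states, $k$ and $l$ carry these marks with probability
$$\ell_{vu}(x_k)\,\ell_{uv}(x_l)\le\min\Big\{1,\frac{\pi_u(x_k)}{\pi_v(x_k)}\Big\}\min\Big\{1,\frac{\pi_v(x_l)}{\pi_u(x_l)}\Big\}\le\alpha_{kl},$$
by detailed balance. So the left side of (7) is at most $2e^\theta\mathcal E_{\rm sw}(F)/(\kappa M)$. Finally, $\kappa\ge2n$. ∎

The next lemma is the central step. It shows that a function with small Dirichlet form is concentrated where the weights $p_v$ are nearly uniform.

**Lemma 8.** *If $\mathcal E(F)\le2$, then $\mathbb E\big[F^2\,\mathbf 1\{d(c)>\eta/n\}\big]\le13\eta$.*

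*Proof.* Put $r_v=g_v-\bar g$ and $\Delta=\int\sum_v\pi_v(r_v^2)\,d\zeta$. By (1) and Lemma 7,
$$\Delta\le\frac{e^\theta(2+n^2\kappa)}{\gamma M}\le\frac{2n^2\kappa}{\gamma M}\le\frac{2\eta^3}{n^2}.\tag{8}$$
Define the following functions of the count matrix:
$$\rho=1-\sum_vp_v,\qquad\delta_v=p_v-\frac1n\sum_up_u,\qquad h=\sum_v\delta_v^2=\sum_vp_v\delta_v.$$
Each of $\rho$, $h$ and $|\delta_v|$ lies in $[0,1]$, and $d^2=h+\rho^2/n$.

We first bound $\rho$. If $S\ne V$, Cauchy–Schwarz gives $n\bar g^2\le\frac{n-1}n\sum_v\pi_v(g_v^2)$. Hence $\sum_v\pi_v(g_v^2)\le n\sum_v\pi_v(r_v^2)$. By Lemma 5(i), $\rho=\sum_{S\ne V}\sum_{v\in S}\psi_St_{S,v}$. Lemma 6, (3) and (4) now yield
$$\mathbb E[F^2\rho(c)]\le e^\theta\int_{S\ne V}\sum_v\pi_v(g_v^2)\,d\zeta\le2n\Delta.\tag{9}$$

We next bound $H=\mathbb E[F^2h(c)]$. Let $f$ be $h$ or one of the $\delta_u$. By (3), $\|\delta(b^I)-\delta(c)\|_2\le2\theta$, and so $|f(b^I)-f(c)|\le4\theta$. Also $|\psi_V(b^I)/\psi_V(c)-1|\le2\theta$. Lemma 6, applied to the positive and negative parts of $f$, gives
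$$\Big|\int_{S=V}f(b)\,\pi_v(g_v^2)\,d\zeta-\mathbb E[F^2p_v(c)f(c)]\Big|\le6\theta\,\mathbb E[F^2p_v(c)].\tag{10}$$
Since $\sum_v\delta_v=0$,
$$\sum_v\delta_v(b)\pi_v(g_v^2)=\sum_v\delta_v(b)\,\pi_v(2\bar gr_v+r_v^2)\le h(b)\bar g^2+2\sum_v\pi_v(r_v^2).$$
Sum (10) over $v$ with $f=\delta_v$, and use $\bar g^2\le\frac1n\sum_v\pi_v(g_v^2)$ and $n\ge2$. We obtain
$$H\le6\theta+\frac12\int_{S=V}h(b)\sum_v\pi_v(g_v^2)\,d\zeta+2\Delta\le6\theta+\frac12(H+6\theta)+2\Delta,$$
where the last step is (10) with $f=h$. Thus $H\le18\theta+4\Delta$.

Combining this with (8) and (9),
$$\mathbb E[F^2d(c)^2]\le18\theta+6\Delta\le13\eta^3/n^2.$$
Markov's inequality finishes the proof. ∎

Define the cutoff
$$\chi(c)=\min\big\{1,\ (2-n\,d(c)/\eta)_+\big\}.$$
Let $c^k$ be the count matrix with replica $k$ deleted. Let $\mathbb E_k$ and $\mathrm{Var}_k$ denote the mean and variance over replica $k$ alone.

**Lemma 9.** *We have*
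$$(1-8\eta)\,\gamma\sum_k\mathbb E\big[\chi(c^k)^2\,\mathrm{Var}_k(F)\big]\le\mathcal E(F).$$

*Proof.* Integrate (1) over the environments with $S=V$ and $d(b)\le3\eta/n$. No term of type (6) appears.

On the left, $\pi_v(r_v^2)\ge\mathrm{Var}_{\pi_v}(g_v)$, and this variance equals $\mathrm{Var}_{I_v}(F)$ in the environment $\omega^I$. Suppose that $\chi(c^k)>0$, so that $d(c^k)<2\eta/n$. By (3), $d(c)\le3\eta/n$, and $d(b^I)\le3\eta/n$ for every selection with $I_v=k$. All these selections are therefore counted, and $p_v(c)\ge(1-3\eta)/n$. By Lemma 6, (3) and (4), the left side is at least
$$\gamma\,\frac{e^{-\theta}(1-3\eta)}{nM}\sum_k\mathbb E\big[\chi(c^k)^2\,\mathrm{Var}_k(F)\big].$$

On the right, a selection is counted only if $d(c)\le4\eta/n$, in which case $p_v(c)\le(1+4\eta)/n$. The argument for (5) bounds the local terms by $e^\theta(1+4\eta)\mathcal E_{\rm loc}(F)/(nM)$. With (7), the right side is at most $e^\theta(1+4\eta)\mathcal E(F)/(nM)$.

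It remains to note that $e^{-2\theta}(1-3\eta)/(1+4\eta)\ge1-8\eta$. ∎

### A.3 Proofs of the Main Results

#### A.3.1 Proof of Theorem 1

Take $F$ as in Section A.2. In case (a), $\mathcal E(F)=\mathcal E_{\rm loc}(F)$. In both cases it therefore suffices to show that $\mathcal E(F)\ge(1-\varepsilon)\gamma$. Since $\gamma\le2$, we may assume that $\mathcal E(F)\le2$.

By Lemma 8, $\mathbb E[\chi(c)^2F^2]\ge1-13\eta$. Since $\mathbb EF=0$, the same lemma gives
$$(\mathbb E[\chi(c)F])^2=(\mathbb E[(1-\chi(c))F])^2\le13\eta.$$
Hence
$$\mathrm{Var}(\chi(c)F)\ge1-26\eta.\tag{11}$$

Deleting a replica whose mark is its own level does not change $c$. For the other replicas, Lemma 5(ii) and $4c_{uw}\kappa\le(c_{uw}+\kappa)^2$ give
$$\sum_k\big(\chi(c)-\chi(c^k)\big)^2\le\frac{n^2}{\eta^2}\sum_{u\ne w}\frac{4c_{uw}}{(c_{uw}+\kappa)^2}\le\frac{n^4}{\eta^2\kappa}=\eta^2.\tag{12}$$

Apply (2) to the marked replicas, comparing $\chi(c)F$ with $\chi(c^k)\mathbb E_kF$. Their difference is
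$$\chi(c^k)(F-\mathbb E_kF)+\big(\chi(c)-\chi(c^k)\big)F.$$
By Minkowski's inequality, Lemma 9, (11) and (12),
$$\sqrt{1-26\eta}\le\sqrt{\frac{\mathcal E(F)}{(1-8\eta)\gamma}}+\eta.$$
It follows that
$$\mathcal E(F)\ge(1-8\eta)(1-27\eta)^2\gamma\ge(1-62\eta)\gamma\ge(1-\varepsilon)\gamma.\qquad∎$$

#### A.3.2 Proof of Theorem 2

Index the levels modulo $n$, and let $\mathcal X=\{*,s_1,\dots,s_n\}$. Set
$$\pi_v(s_v)=\tfrac12,\qquad\pi_v(s_{v-1})=\tau,\qquad\pi_v(*)=\tfrac12-\tau.$$
The kernel $K_v$ holds at $s_v$. From either point of $\{*,s_{v-1}\}$, it samples $\pi_v$ conditioned on that set. Thus the state $s_v$ can change only by visiting level $v+1$. Let $\ell$ be the Gibbs update.

*The ideal gap.* Given $g$, let $a=\frac1n\sum_vg_v(*)$ and
$$Y_v=(g_{v+1}(*)-a)^2+(g_{v+1}(s_v)-g_{v+1}(*))^2+(g_v(s_v)-g_{v+1}(s_v))^2.$$
In $\mathcal D(g)$, these three squares have coefficients $\frac12-\tau$, $\tau(1-2\tau)$ and $\tau/(1+2\tau)$. Each is at least $\tau/2$.

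Each of $g_{v+1}(*)$, $g_{v+1}(s_v)$ and $g_v(s_v)$ is within $\sqrt{3Y_v}$ of $a$, and their masses sum to one. Therefore
$$\sum_v\pi_v\big((g_v-\bar g)^2\big)\le3\sum_vY_v\le\frac6\tau\,\mathcal D(g),$$
so $\gamma\ge\tau/6$. The test function $g_v=\mathbf 1_{\{s_v\}}$ gives $\gamma\le4\tau$.

*The population gap.* Let $U$ be the event that the population contains exactly $M$ copies of each $s_v$. Its indicator is symmetric in all states. On $U$ no replica is at $*$, so $\nu(U)\le(3/4)^N<1/2$.

Suppose that, on $U$, level $v+1$ holds $j_v$ copies of $s_v$. Counting the copies of $s_v$ gives $(M-j_{v-1})+j_v=M$. All the $j_v$ thus equal a common value $j$. The corresponding event $U_j$ satisfies
$$\frac{\nu(U_j)}{\nu(U_0)}=\Big[\binom Mj(2\tau)^j\Big]^n\le\frac{(2M\tau)^{jn}}{(j!)^n}.$$
On $U_j$, only $nj$ replicas can change state. For $2M\tau\le1$ and $n\ge3$, we get
$$\mathcal E_{\rm loc}(\mathbf 1_U)\le\sum_{j\ge1}nj\,\nu(U_j)\le2n(2M\tau)^n\nu(U).$$
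Divide by $\mathrm{Var}(\mathbf 1_U)\ge\nu(U)/2$. ∎

#### A.3.3 Proof of Theorem 3

On a cycle of $G$, use the distributions and kernels above with $\tau=1/4$. At every other level, let $\pi_v$ be the point mass at $*$. Take $m_{uv}=\frac1n\min\{\pi_u,\pi_v\}$ on the edges of $G$, and zero on its non-edges.

The ideal chain has at most $3n$ states. They are connected by transitions whose coefficients in $\mathcal D$ are at least $1/(4n)$. By Cauchy–Schwarz along a path, the squared difference of any two values of $g$ is at most $12n^2\mathcal D(g)$. The total mass is $n$, so $\gamma\ge1/(12n^3)$.

Now put all replicas of each cycle level $v$ at $s_v$, and all other replicas at $*$. No local move changes this configuration. A swap can send $s_v$ only to level $v+1$, and must then send $s_{v+1}$ to level $v$. Since the cycle has at least three vertices, $\pi_v(s_{v+1})=0$ and the swap is rejected. The configuration is absorbing and has probability strictly between zero and one, so the gap is zero. ∎

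#### A.3.4 Proof of Corollary 4

We bound $\gamma$ by the usual decomposition argument (Madras & Randall, 2002; Ge et al., 2018). Let $\mu_{v,j}$ be the mean of $g_v$ on $A_j$ under $\pi_v$. The restricted gaps give
$$\sum_{v,j}\int_{A_j}(g_v-\mu_{v,j})^2\,d\pi_v\le\mathcal D(g)/\lambda.\tag{13}$$
Write $\mu_{u,j}-\mu_{u+1,j}$ as $(\mu_{u,j}-g_u)+(g_u-g_{u+1})+(g_{u+1}-\mu_{u+1,j})$, and integrate its square over $A_j$ against $m_{u,u+1}$. Using the restricted gaps again,
$$\sum_{u,j}m_{u,u+1}(A_j)(\mu_{u,j}-\mu_{u+1,j})^2\le3\mathcal D(g)/\lambda.$$
For $u<v$ we have $m_{u,u+1}(A_j)\ge\frac12\phi B\,\pi_v(A_j)$. Cauchy–Schwarz along the ladder yields
$$\sum_{v,j}\pi_v(A_j)(\mu_{v,j}-\mu_{1,j})^2\le6n^2\mathcal D(g)/(\lambda\phi B).\tag{14}$$
The gap of $K_1$ gives
$$\sum_{v,j}\pi_v(A_j)\big(\mu_{1,j}-\pi_1(g_1)\big)^2\le\frac nB\mathrm{Var}_{\pi_1}(g_1)\le\frac{n\,\mathcal D(g)}{\lambda B}.\tag{15}$$
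The sum $\sum_v\pi_v((g_v-\bar g)^2)$ is at most $\sum_v\pi_v((g_v-\pi_1(g_1))^2)$, which is at most three times the sum of (13), (14) and (15). Since $1+n\le n^2$, we obtain $\gamma\ge\lambda\phi B/(21n^2)$. A ladder is a tree, so Theorem 1(b) with $\varepsilon=1/2$ completes the proof. ∎
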